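# Exact Conditions for Uniform Duality in Continuous Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

The duality theory of continuous linear programs begins with W. F. Tyndall [13] and N. Levinson [7]. A. Murakami and M. Yamasaki [8] extended it to bounded measurable data by passing to $L^2$ and proving that a cone $G$ introduced by K. S. Kretschmer [6] is closed. Other sufficient conditions for duality are given in [2], [3], [9], [10], [11] and [15].

Our purpose is to find how far the hypotheses of [8] can be relaxed if duality is to hold for every objective and every right-hand side. In three settings we prove a duality theorem under weaker hypotheses and construct a counterexample whenever they fail.

Let $B(t)$ and $K(t,s)$ be $n\times m$ matrices, $a(t)$ an $m$ vector and $c(t)$ an $n$ vector, where $0\le s,t\le T<\infty$. These data are bounded and measurable, and no signs are prescribed. Relations between functions are understood almost everywhere. We write $|v|=\sum|v_i|$, denote by $\mathbf 1$ a vector of ones, and fix $\mu>0$ with $|K(t,s)v|\le\mu|v|$.

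Fix $1<p\le\infty$, with conjugate exponent $q$. The *primal program* and the *dual program* have the values

$$M_p=\inf\Big\{\int_0^T x\cdot c\,dt;\ 0\le x\in L^p_n,\ \ x(t)B(t)\ge a(t)+\int_t^T x(s)K(s,t)\,ds\Big\},$$

$$M'_p=\sup\Big\{\int_0^T a\cdot w\,dt;\ 0\le w\in L^p_m,\ \ B(t)w(t)\le c(t)+\int_0^t K(t,s)w(s)\,ds\Big\},$$

where $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. The paper [8] treats $p=2$ and $p=\infty$ under the following conditions.

(N. 1) $c\ge0$ and $K\ge0$.

(N. 2) For some $\beta>0$, every entry of $B(t)$ is zero or at least $\beta$, and no column is zero.

Its Theorem 2 states that $M_2=M_2'$ and that $M_2'$ is attained.

We say that $(B,K)$ has *uniform duality* if $M_p=M_p'$ for all $a,c$ for which at least one program is feasible. We say that it *admits a gap* if $-\infty<M_p'<M_p<\infty$ for some $a,c$. Our results are as follows.

1. For each pair $(B,K)$, we determine when the conclusion of Theorem 2 of [8] holds for all $a,c$ with finite primal value, and when $G$ is closed for all $a$ with a feasible primal program. The second property is strictly stronger (Theorem 1).
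2. A matrix $B(t)$ gives uniform duality for every kernel exactly when its value $\nu(t)$ as a matrix game is positive up to some time, negative afterwards, and $1/\nu\in L^p$ (Theorem 3).
3. Constant matrices $B,K$ have uniform duality exactly when a certain submatrix of $B-\lambda K$ has its greatest rank at $\lambda=0$ (Theorem 5). If $B(t)$ has finitely many values and $K$ is measurable, a corresponding condition characterizes uniform duality for all restrictions of $K$ to measurable sets (Theorem 4).

## § 2. Approximate solutions

Put $d=m+n$. For a $d$ vector $f=(w,\eta)$ we set

$$\bar Bf=Bw+\eta,\qquad \bar Kf=Kw,\qquad \bar a\cdot f=a\cdot w,$$

$$Sf(t)=\bar B(t)f(t)-\int_0^t\bar K(t,s)f(s)\,ds.$$

The dual constraints become $f\ge0$, $Sf=c$, and Kretschmer's cone is

$$G=\Big\{\Big(Sf,\ r-\int\bar a\cdot f\Big);\ 0\le f\in L^2_d,\ r\ge0\Big\}\subset L^2_n\times\mathbb R.$$

If $x$ is primal feasible, $f\ge0$ is integrable and $Sf$ is bounded, then Fubini's theorem gives

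$$\int\bar a\cdot f\le\int x\cdot Sf.\tag{1}$$

In particular $M_p'\le M_p$.

The *reflection* of the data $(B,K,a,c)$ is

$$\big(-B(T-t)^\top,\ -K(T-s,T-t)^\top,\ -c(T-t),\ -a(T-t)\big).$$

It exchanges the two programs and replaces $(M_p,M_p')$ by $(-M_p',-M_p)$.

Vectors chosen below as functions of $B(t)$ and of other measurable vectors are chosen from semialgebraic families. We may therefore take them measurable.

The first lemma is a standard separation argument (cf. [6]).

**LEMMA 1.** *If $M_p$ is finite, there are bounded $f_k\ge0$ such that $Sf_k\to c$ in $L^q$ and $\liminf\int\bar a\cdot f_k\ge M_p$.*

PROOF. Otherwise $(c,M_p)$ lies outside the closure in $L^q_n\times\mathbb R$ of the cone of points $(Sf,\int\bar a\cdot f-r)$, where $f\ge0$ is bounded and $r\ge0$. Separation gives $0\le x\in L^p_n$ and $\lambda\ge0$ with

$$xB-\int_t^TxK\,ds\ge\lambda a,\qquad \int x\cdot c<\lambda M_p.$$

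If $\lambda>0$, then $x/\lambda$ contradicts the definition of $M_p$. If $\lambda=0$, adding multiples of $x$ to a feasible vector gives $M_p=-\infty$. ∎

The second adapts the compactness argument of [7] and [8].

**LEMMA 2.** *Let $0\le\gamma\in L^p$, let $c_k\to c$ in $L^q$, and let integrable vectors $g_k$ satisfy*

$$|g_k(t)|\le\gamma(t)\Big(|c_k(t)|+\mu\int_0^t|g_k|\,ds\Big).$$

*Then $|g_k|\le\gamma(|c_k|+C)$ with $C$ independent of $k$. If $\omega\ge1$ and $\omega\gamma\in L^p$, suitable convex combinations of the tails of $\{g_k\}$ converge in $L^1(\omega\,dt)$ to a vector $g$ with $|g|\le\gamma(|c|+C)$.*

PROOF. Gronwall's lemma gives $\|g_k\|_1\le\|\gamma c_k\|_1\exp(\mu\|\gamma\|_1)$, which proves the first assertion. The majorants $\omega\gamma(|c_k|+C)$ converge in $L^1$, so $\{\omega g_k\}$ is uniformly integrable. The theorems of Dunford–Pettis and Mazur give the rest. ∎

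## § 3. Closedness of the cone and existence of solutions

We associate with $B(t)$ the cones

$$Z(t)=\{z\ge0;\ B(t)z\le0\},\qquad Y(t)=\{y\ge0;\ yB(t)\ge0\},$$

and consider the condition

(Z) $K(t,s)Z(s)=\{0\}$ for almost all $(t,s)$ with $s<t$.

Let $\gamma(t)$ be the maximum of $|f|/|\bar B(t)f|$ over the non-zero $f\ge0$ whose supports index linearly independent columns of $\bar B(t)$. This finite number is a constant of Hoffman's type [4]. Under (N. 2) we have $Z(t)=\{0\}$ and $\gamma\le\max(1,1/\beta)$.

**THEOREM 1.** *Let $B$ and $K$ be given.*

(a) *The following are equivalent: for all $a,c$ with $M_p$ finite, $M_p'$ equals $M_p$ and is attained; condition* (Z) *holds and $\gamma\in L^p$.*

(b) *The following are equivalent: $G$ is closed for every $a$ for which the primal program is feasible in $L^2$; condition* (Z) *holds and $\gamma\in L^\infty$.*

PROOF. *Sufficiency.* For $f\ge0$, the polyhedron $\{f'\ge0;\ \bar Bf'=\bar Bf\}$ is the sum of the convex hull of its vertices and its recession cone. Hence

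$$f=g+h,\qquad g,h\ge0,\qquad \bar Bh=0,\qquad |g|\le\gamma|\bar Bg|.$$

Apply this at each $t$. By (Z) we have $Sh=0$, and then $\int\bar a\cdot h\le0$ by (1). Thus replacing $f$ by $g$ preserves $Sf$ and does not lower the objective.

For (a), make this replacement in the sequence of Lemma 1. Lemma 2, with $c_k=Sf_k$ and $\omega=1$, gives $0\le g\in L^p$ with $Sg=c$ and $\int\bar a\cdot g\ge M_p$. For (b), make it in a sequence representing a convergent sequence of $G$. By Lemma 2 the new sequence is bounded in $L^2$, and a weak limit point represents the limit.

*Necessity.* In case (b) we take $p=q=2$ and allow $c\in L^2$. In both cases the assumed property has the following consequence.

(∗) Let $\pi\ge0$ be a bounded $d$ vector. If bounded $f_k\ge0$ satisfy $Sf_k\to c$ in $L^q$ and $\int\pi\cdot f_k\to0$, then some $0\le f\in L^p$ satisfies $Sf=c$ and $\pi\cdot f=0$.

Indeed, write $\pi=(\sigma,x)$ and put $a=xB-\int_t^TxK\,ds-\sigma$. Then $x$ is feasible and

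$$\int\bar a\cdot f=\int x\cdot Sf-\int\pi\cdot f.$$

Thus $\int\bar a\cdot f_k\to\int x\cdot c$, and (1) shows that $M_p=\int x\cdot c$. Either property now supplies $f\ge0$ with $Sf=c$ and $\int\bar a\cdot f\ge\int x\cdot c$. This proves (∗).

Suppose that (Z) fails. There is a bounded measurable $z(s)\in Z(s)$ for which the $L^q_n$-valued function $\kappa(s)=1_{(s,T]}K(\cdot,s)z(s)$ is not almost everywhere zero. Take a Lebesgue point $s_0<T$ with $\kappa(s_0)\ne0$, and put

$$f_k=k\,1_{[s_0,s_0+1/k]}(z,-Bz),\qquad c=-\kappa(s_0),\qquad \pi(t)=|t-s_0|\mathbf 1.$$

Then (∗) applies. It gives $f=0$ and hence $c=0$, a contradiction.

Suppose next that the condition on $\gamma$ fails, and put $\varepsilon=1/(6\mu)$. We construct a set $E$ and a function $\varphi$, zero off $E$, such that

$$\varphi\ge1\text{ on }E,\qquad \int\gamma\varphi\le\varepsilon,\qquad \gamma\varphi\notin L^p.$$

In case (a) with $p<\infty$, take disjoint sets $E_k\subset\{\gamma\ge\Lambda_k\}$ with $\int_{E_k}\gamma^p=1$, where $\sum\Lambda_k^{1-p}\le\varepsilon$. In the other cases take disjoint sets $E_k\subset\{\gamma\ge4^k\}$ on each of which $\gamma$ is bounded, and shrink them to sufficiently small positive measure. Let $E=\bigcup E_k$. In case (a) put $\varphi=1_E$. In case (b) put $\varphi=2^{-k}(\operatorname{meas}E_k)^{-1/2}$ on $E_k$, so that $\varphi\in L^2$.

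Choose $f^*(t)$ attaining $\gamma(t)$, with $|f^*|=\gamma$ and $|\bar Bf^*|=1$. It minimizes $|\bar Bf|$ among non-negative vectors with the same support and the same sum. The multiplier rule therefore gives $\ell(t)\in[-1,1]^n$ such that

$$(\ell\bar B)_j=1/\gamma\quad\text{whenever } f_j^*>0.$$

Put $c=S(\varphi f^*)$. Since $|c|\le\varphi+\mu\varepsilon$, this is an admissible right-hand side. Let $\pi_j$ be $0$ where $\varphi f_j^*>0$ and $1$ elsewhere. Apply (∗) to $f_k=\varphi f^*1_{\{\gamma\varphi\le k\}}$. The resulting $f\in L^p$ vanishes wherever $\varphi f^*$ does, component by component, and

$$\bar Bf=\varphi\bar Bf^*+\rho,\qquad |\rho|\le\mu(\|f\|_1+\varepsilon).$$

Multiplication by $\ell$ gives $|f|=\gamma(\varphi+\ell\cdot\rho)$ on $E$. Integrating, we get $\|f\|_1\le\varepsilon+(\|f\|_1+\varepsilon)/6$. Hence $\|f\|_1\le2\varepsilon$ and $|\rho|\le1/2$. But then $|f|\ge\gamma\varphi/2$, contrary to $f\in L^p$. ∎

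For example, let $n=m=1$ and $B(t)=t^\alpha$, $\alpha\ge0$, with any kernel. The conclusion of Theorem 2 of [8] holds for all $a,c$ with $M_2$ finite exactly when $\alpha<1/2$. The closedness property in (b) holds only for $\alpha=0$.

## § 4. Duality for all kernels

The values may agree for all data even when neither program need have a solution. The next theorem covers this situation. Its proof uses compactness modulo a family of subspaces and corrects the remaining error inside them. Condition (i) is a time-dependent form of the invariance used for matrix pencils by K.-T. Wong [14].

**THEOREM 2.** *Let $W(t)\subset\mathbb R^d$ be a measurable family of subspaces, and put $V(t)=\bar B(t)W(t)$. Let $\gamma_1,\gamma_2\ge0$ satisfy $\gamma_1,\gamma_2,\gamma_1\gamma_2\in L^p$. Assume that*

(i) *$\bar K(t,s)W(s)\subset V(t)$ for almost all $s<t$;*

(ii) *$\operatorname{dist}(f,W(t))\le\gamma_1(t)\operatorname{dist}(\bar B(t)f,V(t))$ for all $f\ge0$;*

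(iii) *$\bar B(t):W(t)\to V(t)$ has a linear right inverse $R(t)$, bounded and measurable in $t$;*

(iv) *there is a measurable $e(t)\in W(t)$ with $\bar Be=0$, $|e|\le\gamma_2$, and $e_j(t)\ge1$ for each coordinate $j$ that is not identically zero on $W(t)$.*

*Then $M_p'=M_p$ whenever $M_p$ is finite.*

PROOF. Take $f_k$ from Lemma 1, put $c_k=Sf_k$, and let $g_k(t)$ be the component of $f_k(t)$ orthogonal to $W(t)$. By (i) and (ii), Lemma 2 applies with a constant multiple of $\gamma_1$ and with $\omega=1+\gamma_2$. After replacing the $f_k$ by convex combinations, we may assume that

$$h_k=g-g_k\to0\ \text{ in }L^1(\omega\,dt),\qquad |g|\le C\gamma_1.$$

By (i), $c_k-Sg_k=S(f_k-g_k)$ takes values in $V(t)$. So does its limit $c-Sg$, and hence so does

$$r_k=c-S(f_k+h_k)=c-c_k-Sh_k.$$

The last expression shows that $r_k\to0$ in $L^1(\omega\,dt)$.

Consider the following equation for an integrable $u_k$ with $u_k(t)\in W(t)$:

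$$u_k=R\xi+(|R\xi|+|h_k|)\,e,\qquad \xi(t)=r_k(t)+\int_0^t\bar K(t,s)u_k(s)\,ds.$$

Here $\xi(t)\in V(t)$ by (i). The right-hand side is Lipschitz in $\xi$ with the integrable constant $C\omega(t)$. Successive approximation therefore gives a solution, and

$$|u_k|\le C\omega\Big(|r_k|+|h_k|+\int_0^t|u_k|\,ds\Big).$$

Gronwall's lemma shows that $\|u_k\|_1\to0$. Since $|r_k|+|h_k|\le C_k(1+\gamma_1)$, we also have $u_k\in L^p$.

Now $Su_k=r_k$, so $f_k'=f_k+h_k+u_k$ belongs to $L^p$ and satisfies $Sf_k'=c$. In a coordinate that vanishes on $W(t)$, the value of $f_k'$ is that of $g$, which is a limit of non-negative numbers. In every other coordinate $u_k$ is at least $|h_k|$. Thus $f_k'\ge0$. Finally $\|f_k'-f_k\|_1\to0$, whence $M_p'\ge M_p$. ∎

If Theorem 2 applies both to $(B,K)$ and to its reflection, then $(B,K)$ has uniform duality. Indeed, the values then agree when either is finite, and (1) covers the cases $M_p=-\infty$ and $M_p'=\infty$.

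Let

$$\nu(t)=\max_y\min_z\,yB(t)z,$$

where $y$ and $z$ run over probability vectors. Condition (N. 2) implies $\nu\ge\beta/n$.

**THEOREM 3.** *Suppose that, for some $\tau\in[0,T]$,*

$$\nu>0\text{ on }(0,\tau),\qquad \nu<0\text{ on }(\tau,T),\qquad 1/\nu\in L^p.\tag{2}$$

*Then $(B,K)$ has uniform duality for every $K$. If there is no such $\tau$, then $(B,K)$ admits a gap for some $K$.*

PROOF. Choose probability vectors $y(t),z(t)$ with $yB\ge\nu\mathbf 1$ and $Bz\le\nu\mathbf 1$.

Assume (2). For $t<\tau$ put $W(t)=\{0\}$ and $\gamma_2=0$. If $f=(w,\eta)\ge0$, then $\nu|w|\le|\bar Bf|$ and $|\eta|\le|\bar Bf|+C|w|$. So (ii) holds with $\gamma_1=C/\nu$. For $t>\tau$ put

$$W(t)=\mathbb R^d,\quad \gamma_1=0,\quad R\xi=(0,\xi),\quad e=(w,-Bw),\quad w=\mathbf 1+\Lambda z/|\nu|.$$

For a large constant $\Lambda$, (iv) holds with $\gamma_2=C/|\nu|$. Condition (i) is immediate, so Theorem 2 applies. Reflection replaces $\nu(t)$ by $-\nu(T-t)$ and preserves (2). This proves the first assertion.

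Conversely, assume that no kernel admits a gap. Let $\tau$ be the essential supremum of the set $\Pi=\{\nu\ge0\}$, with $\tau=0$ if $\Pi$ is null. Then $\nu<0$ on $(\tau,T)$. It suffices to show that $\nu>0$ on $(0,\tau)$ and $1/\nu\in L^p(0,\tau)$, because reflection then gives $1/\nu\in L^p(\tau,T)$.

If this is false, there is a positive, countably valued function $h\notin L^p(0,\tau)$ with $h\nu\le1$. Partition $(0,\tau)$, up to a null set, into a sequence of sets of positive measure with the following properties:

- each lies in one interval $(\tau-2^{-l}\tau,\ \tau-2^{-l-1}\tau)$;
- each lies in $\Pi$ or in its complement;
- on each, $h$ is constant and has integral at most $1$.

For $k\ge1$, let $E_k$ be a subset of the $k$-th set with half its measure, and put $\varepsilon_k=\int_{E_k}h$. The unused part of $\Pi$ has positive measure in every left neighborhood of $\tau$. Choose in it disjoint sets $E_0,F_1,F_2,\dots$ of positive measure, with $F_k$ to the right of $E_0\cup E_k$.

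Let all entries of $K$ be $1$ on $F_k\times E_k$, $\varepsilon_k$ on $F_k\times E_0$, and $0$ elsewhere. Put $a=-1_{E_0}\mathbf 1$. Put $c=-\varepsilon_k\mathbf 1$ on $F_k$, and $c=\Lambda\mathbf 1$ elsewhere, with $\Lambda\ge1$ large.

The vector $w=1_{E_0}z/\operatorname{meas}E_0$ is feasible and has value $-1$. For any feasible $w$, multiplication of the constraint on $F_k$ by $y(t)$ gives

$$\int_{E_k}|w|\ge\varepsilon_k\Big(1-\int_{E_0}|w|\Big).$$

If $\int_{E_0}|w|<1$, the mean of $|w|$ on each $E_k$ is at least a fixed positive multiple of $h$. By Jensen's inequality this excludes $w\in L^p$. Hence $M_p'=-1$.

On the other hand, $hz\,1_{E_1\cup\dots\cup E_k}$ has value $0$ and is feasible for the right-hand side $c+\sum_{l>k}1_{F_l}\mathbf 1$. By (1), every primal feasible $x$ satisfies

$$\int x\cdot c\ge-\sum_{l>k}\int_{F_l}|x|\longrightarrow0.$$

Since $x=0$ is feasible, $M_p=0$. This is a gap, contrary to our assumption. ∎

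## § 5. Duality for a given kernel

We shall use the following theorem of A. W. Tucker [12], whose algebraic proof is valid over any ordered field. *For every matrix $B$ there are $z^\circ\in Z$ and $y^\circ\in Y$ such that all components of $z^\circ+y^\circ B$ and $y^\circ-Bz^\circ$ are positive.*

Let $I$ and $J$ be the supports of $y^\circ$ and $z^\circ$. We call the $I\times J$ submatrix $B_0$ the *core* of $B$. An empty matrix has rank $0$. For $y\in Y$ and $z\in Z$ we have $0\le yBz\le0$. Hence every $z\in Z$ is supported in $J$ and satisfies $B_0z=0$. Conversely, small perturbations of $z^\circ$ within $\ker B_0$ stay in $Z$. Thus $Z$ spans $\ker B_0$, and likewise $Y$ spans the left kernel of $B_0$.

Let $Q$ be the $m\times n$ matrix that equals the Moore–Penrose inverse $B_0^+$ on $J\times I$ and is zero elsewhere. Put

$$e=(z^\circ,-Bz^\circ),\qquad R\xi=(Q\xi,\ \xi-BQ\xi),$$

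and let $H$ be the space of $d$ vectors supported in the support of $e$. Then:

- $y^\circ\bar B$ is zero on the support of $e$ and positive elsewhere;
- $\bar B$ maps $H$ onto $Y^\perp$, with right inverse $R$;
- $H\cap\ker\bar B=\{(z,-Bz);\ z\in\operatorname{span}Z\}$.

In particular, if $\xi\in Y^\perp$ and $\Lambda\ge C|\xi|$, then $R\xi+\Lambda e\ge0$. This means that

$$w=Q\xi+\Lambda z^\circ\quad\text{satisfies}\quad w\ge0,\ \ Bw\le\xi.\tag{3}$$

For $j\ge1$ and $t_0<\dots<t_j$, set

$$\Gamma_j=K(t_j,t_{j-1})\,Q(t_{j-1})\,K(t_{j-1},t_{j-2})\cdots Q(t_1)\,K(t_1,t_0).$$

We consider the condition

(C) For every $j\ge1$ and almost all $t_0<\dots<t_j$, we have $y\Gamma_jz=0$ for all $y\in Y(t_j)$ and $z\in Z(t_0)$.

**THEOREM 4.** *Let $B(t)$ take finitely many values. If* (C) *holds, then $(B,1_\Omega K)$ has uniform duality for every measurable $\Omega\subset[0,T]^2$. Otherwise $(B,1_\Omega K)$ admits a gap for some $\Omega$.*

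PROOF. Assume (C). Let $V(t)$ be the smallest subspace containing $\Gamma_j(t,t_{j-1},\dots,t_0)Z(t_0)$ for all $j$ and almost all earlier times. This family is measurable, since $V(t)$ is the range of the convergent sum $\sum_j\int\Gamma_jP\Gamma_j^\top\,dt_0\cdots dt_{j-1}$, where $P$ is the orthogonal projection onto $\operatorname{span}Z(t_0)$. By (C), $V(t)\subset Y(t)^\perp$. Put

$$W(t)=\{f\in H(t);\ \bar B(t)f\in V(t)\}.$$

By Fubini's theorem,

$$\bar K(t,s)W(s)=K(t,s)\big(Q(s)V(s)+\operatorname{span}Z(s)\big)\subset V(t)$$

for almost all $s<t$. This is (i) of Theorem 2. Conditions (iii) and (iv) hold with $R$ and a multiple of $e$.

For (ii), write $f\ge0$ as $f'+f''$, where $f'\in H$ and $f''\perp H$. For any $v\in V$ we have

$$|f''|\le C\,y^\circ\cdot(\bar Bf-v),\qquad f'-R(\bar Bf'-v)\in W.$$

Hence $\operatorname{dist}(f,W)\le C|\bar Bf-v|$. All constants are uniform because $B$ has finitely many values. Condition (C) is preserved by reflection and by restriction of $K$, so the first assertion follows.

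Now let $j$ be the least index for which (C) fails. There are sets $D_0<D_1<\dots<D_j$ of positive measure, with $B$ constant on each, and vectors $z\in Z(D_0)$, $y\in Y(D_j)$ with $|y|=1$, such that $y\Gamma_jz$ has non-zero integral over their product. Reflection changes the sign of this integral, so we may suppose it positive. Let $v(t)$ be the mean of $\Gamma_j(t,\cdot)z$ over $D_{j-1}\times\dots\times D_0$. Then $y\cdot v\ge2\delta>0$ on a set $F\subset D_j$ of positive measure.

For each $i<j$ we choose disjoint sets $E_i^0,E_i^1,\dots\subset D_i$ of positive measure, in such a way that the mean $v_k(t)$ of $\Gamma_j(t,\cdot)z$ over $\prod_iE_i^k$ satisfies

$$\int_F|v_k-v|\le\tfrac14\delta\operatorname{meas}F\qquad(k\ge0).$$

To do so, at step $k$ split the unused part of each $D_i$ according to the sign of one Rademacher function, and take the positive part as $E_i^k$. As the index of that function grows, the means over the chosen product and over the remaining product both tend in $L^1(F)$ to the mean over the product before splitting. The errors of the successive steps can therefore be given an arbitrarily small sum.

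For each $k$, both $|v_k-v|\le\delta$ and $|v_0-v|\le\delta$ hold on at least half of $F$. Choose disjoint sets $F_k\subset F$ $(k\ge1)$ of positive measure on which they hold. Let $\Omega$ be the union of the sets

$$E_i^k\times E_{i-1}^k\quad(k\ge0,\ 1\le i<j),\qquad F_k\times(E_{j-1}^k\cup E_{j-1}^0)\quad(k\ge1).$$

Put $a=-\mathbf 1$ on $E_{j-1}^0$ and $c=\delta\mathbf 1-v$ on $\bigcup F_k$, and let both vanish elsewhere.

We define bounded vectors $w^k\ge0$. On $E_0^k$ let $w^k=z/\prod_{i<j}\operatorname{meas}E_i^k$. On $E_i^k$, successively for $1\le i<j$, define $w^k$ by (3), with a large constant $\Lambda$ and

$$\xi(t)=\int_{E_{i-1}^k}K(t,s)w^k(s)\,ds.$$

This is legitimate: $\xi$ is a sum of integrals of products $\Gamma_l$, $l\le i$, applied to elements of $Z$, and so lies in $Y^\perp$ by the minimality of $j$. For the same reason

$$\int_{E_{j-1}^k}K(t,s)w^k(s)\,ds=v_k(t)+\zeta_k(t),\qquad \zeta_k(t)\in Y^\perp\quad(t\in D_j).$$

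Define $w^k$ by (3) with $\xi=\zeta_k$ on $F_k$ if $k\ge1$, and on $\bigcup F_l$ if $k=0$. Let it vanish elsewhere.

We have $c+v_0\ge0$ and $c+v_k\ge0$ on $F_k$. Hence $w^0$ is feasible. Also $w^1+\dots+w^k$ has value $0$ and violates the constraints only on $\bigcup_{l>k}F_l$, by at most $|c|$. As in Theorem 3, this gives $M_p=0$.

For any feasible $w$, multiplication by $y$ on $F_k$ gives

$$\delta\le\mu\int_{E_{j-1}^0}|w|+\mu\int_{E_{j-1}^k}|w|.$$

The last integral tends to $0$. Thus $-\infty<M_p'\le-\delta/\mu$. ∎

In general the set $\Omega$ cannot be omitted. Let $n=m=1$, $B=0$, and let $K$ be the indicator of $(T/2,T)\times(0,T/2)$. Then (C) fails. Yet when both programs are feasible, both values equal

$$\Big(\operatorname*{ess\,sup}_{t<T/2}a\Big)\Big(\operatorname*{ess\,sup}_{t>T/2}(-c)\Big)^+.$$

For constant matrices we can dispense with $\Omega$. Let $K_0$ denote the $I\times J$ submatrix of $K$.

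**THEOREM 5.** *Constant matrices $B,K$ have uniform duality if and only if*

$$\operatorname{rank}(B_0-\lambda K_0)\le\operatorname{rank}B_0\quad\text{for all real }\lambda.\tag{4}$$

*If* (4) *fails, there is a gap in which $a$ and $c$ are step functions with one common point of discontinuity. In particular, the answer depends neither on $p$ nor on $T$.*

PROOF. Assume (4). If $B_0u=\lambda K_0u$, then $u-\lambda B_0^+K_0u\in\ker B_0$. Comparing dimensions, we obtain for small $\lambda$

$$\ker(B_0-\lambda K_0)=(1-\lambda B_0^+K_0)^{-1}\ker B_0.$$

Consequently $yK_0(1-\lambda B_0^+K_0)^{-1}z=0$ for $y\in Y$ and $z\in Z$. Expansion in powers of $\lambda$ gives (C), and Theorem 4 applies.

Conversely, assume that there is no gap of the stated form. We prove (4) in three steps.

*Step 1.* Consider integrable solutions on $[0,\delta]$ of the homogeneous systems

$$w\ge0,\qquad \eta=KU-Bw\ge0,\qquad U(t)=\int_0^tw\,ds,\tag{5}$$

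$$x\ge0,\qquad \sigma=xB-XK\ge0,\qquad X(t)=\int_0^tx\,ds.\tag{6}$$

We claim that, for a suitable $\delta\in(0,T)$, all solutions satisfy

$$X(u)KU(t)=0\qquad(0\le t,u\le\delta).\tag{7}$$

Order the field $\mathbb R(\lambda)$ by the sign at small $\lambda>0$, as in asymptotic linear programming [5]. Apply Tucker's theorem to $B-\lambda K$, clear denominators by positive factors, and replace $\lambda^k$ by $t^k/k!$. This replacement turns multiplication by $\lambda$ into integration and preserves signs near $0$. For small $\delta$ we thus obtain polynomial solutions $w^*,x^*$ of (5) and (6) with

$$w^*+\sigma^*>0,\qquad x^*+\eta^*>0\qquad\text{on }(0,\delta].$$

Each component of these four vectors is either identically zero or positive on $(0,\delta]$.

For arbitrary solutions put $\Phi(t,u)=X(u)KU(t)$. Then

$$\partial_u\Phi-\partial_t\Phi=x(u)\cdot\eta(t)+\sigma(u)\cdot w(t)\ge0.\tag{8}$$

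The left side has integral $0$ over the triangle $t+u\le\delta$, so (8) vanishes there. Taking $x=x^*$ shows that every $(w,\eta)$ vanishes on $[0,\delta]$ in the coordinates where $(\sigma^*,x^*)$ is positive. Taking $w=w^*$ shows that every $(\sigma,x)$ vanishes in the remaining coordinates. Hence (8) vanishes on the whole square.

Therefore $\Phi(t,u)=\phi(t+u)$, where $\phi$ is continuous and is zero on $[0,\delta]$. If $\phi$ were not identically zero, infinitely many of the functions $\Phi(\cdot,u)$ would have supports with distinct left endpoints, and would be linearly independent. But they all lie in the span of the $m$ components of $U$. This proves (7).

*Step 2.* Let $\mathcal U$ and $\mathcal X$ be the linear spans of all values $U(t)$ and $X(t)$ arising from (5) and (6). We claim that

$$\text{for each }y\in Y\text{ there is }\tilde X\in\mathcal X\text{ with }yK\le\tilde XK.\tag{9}$$

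Otherwise Farkas' lemma gives $b\ge0$ with $\mathcal XKb=\{0\}$ and $yKb>0$. Put $t_0=T-\delta$ and

$$(a,c)=(-\mathbf 1,\ \Lambda\mathbf 1)\ \text{ on }[0,t_0],\qquad (a,c)=(0,\ -Kb)\ \text{ on }(t_0,T].$$

For large $\Lambda$, both $x=0$ and $w=1_{[0,t_0]}b/t_0$ are feasible. If $x$ is primal feasible, then $x(T-\cdot)$ solves (6), so $\int_{t_0}^Tx\cdot c=0$. Hence $M_p=0$.

If $w$ is dual feasible, multiplication by $y$ gives $yK\int_0^tw\ge yKb$ for almost all $t>t_0$. By continuity this holds at $t_0$, and it bounds $\int_0^{t_0}|w|$ away from zero. Hence $M_p'<0$, which is a gap of the excluded form. This proves (9). By reflection,

$$\text{for each }z\in Z\text{ there is }\tilde U\in\mathcal U\text{ with }Kz\ge K\tilde U.\tag{10}$$

*Step 3.* Take $\tilde X$ from (9) for $y=y^\circ$. By (7), each solution of (5) satisfies

$$0\le y^\circ Bw+y^\circ\cdot\eta=y^\circ KU\le\tilde XKU=0.$$

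So $w$ is supported in $J$ and $B_0w=K_0U$. Since $w(t)\in\mathcal U$ almost everywhere, we obtain

$$K_0\mathcal U\subset B_0\mathcal U,\qquad y^\circ K\mathcal U=\{0\}.$$

Let $z\in Z$, and take $\tilde U$ from (10). Each solution of (6) satisfies

$$0=XK\tilde U\le XKz\le xBz\le0.$$

Thus $\mathcal XKz=\{0\}$, and $y^\circ\cdot(Kz-K\tilde U)=y^\circ Kz\le\tilde XKz=0$. Since $Kz-K\tilde U\ge0$, it follows that $K_0z=K_0\tilde U\in B_0\mathcal U$.

Put $\mathcal L=\mathcal U+\ker B_0$. As $Z$ spans $\ker B_0$, we have shown that $B_0-\lambda K_0$ maps $\mathcal L$ into $B_0\mathcal L$. The latter space has dimension $\dim\mathcal L-\dim\ker B_0$. Hence $\dim\ker(B_0-\lambda K_0)\ge\dim\ker B_0$, which is (4). ∎

For $B=\operatorname{diag}(1,-1)$, condition (4) says just that $k_{12}=0$. If $K$ is the identity, uniform duality therefore holds, although (Z) fails both for the pair and for its reflection. The case $j=1$ of (C) is not sufficient by itself. It holds for

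$$B=\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&0\end{pmatrix},\qquad K=\begin{pmatrix}0&0&1\\0&0&-1\\1&-1&0\end{pmatrix},$$

but here $B_0=B$ has rank $1$ and $B-\lambda K$ has rank $2$ for $\lambda\ne0$, so the pair admits a gap.

The hypotheses of Tyndall, Levinson and Murakami–Yamasaki fall under the case $\tau=T$, $1/\nu\in L^\infty$ of Theorem 3. Grinold [2], [3] and Schechter [9] gave broader sufficient conditions, and Shindin and Weiss [11] obtained duality for constant coefficients by admitting measures under a Slater condition. Individual gaps caused by the absence of impulses go back to Kretschmer [6]. Necessary and sufficient conditions for duality uniform in the objective were found for semi-infinite programs by Duffin, Jeroslow and Karlovitz [1]. We know of no published counterpart of the criteria in Theorems 1, 3, 4 and 5 for continuous programs.

Our necessity statements concern data of unrestricted sign. Condition (N. 1) is used in [8] to obtain also feasibility and a primal solution, which uniform duality does not assert. The characterization of uniform duality for one arbitrary measurable pair $(B,K)$ is not settled here.
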